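# A Short Proof of the Oracle Inequalities for Over-parameterized Deep Regression with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of the oracle inequality of Feng, Jiao, Kang, Zhang and Zhou for norm-constrained ReLU networks trained on β-mixing data. The main step is a signed identity over the faces of a grid, which joins local Taylor polynomials with a single ReLU layer. It replaces the partition of unity and the networks that multiply by it. Since the construction only counts occupied grid cells, it also covers data on a manifold, without approximation in charts or extension theorems. The conclusions are slightly stronger than the original ones: constant depth suffices, the required width loses a logarithm, and the mixing term is not multiplied by the number of blocks. The oracle inequality for deep fitted Q-iteration follows.

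**Keywords:** Norm-constrained networks, Inclusion–exclusion, Path norm, β-mixing, Fitted Q-iteration

## 1 Introduction

Let a covariate $X\in[0,1]^d$ and a response $Y\in\mathbb R$ be related by

$$Y=f_0(X)+\varepsilon .$$

We observe a strictly stationary sequence $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, with the marginal law of $Z=(X,Y)$. Given a loss $\ell$, write $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$ and let $f^*$ minimize $\mathcal R$. In mean and quantile regression, $f^*=f_0$. We estimate $f^*$ by a measurable minimizer

$$\hat f_n\in\operatorname*{argmin}_{\psi\in\mathcal N}\ \frac1n\sum_{i=1}^n\ell(\psi(X_i),Y_i),\tag{1}$$

where $\mathcal N$ consists of ReLU networks of width $G$, depth $L$ and weight norm at most $M$.

The main theorem of Feng et al. (2023, Theorem 10) concerns a $\lambda$-Lipschitz loss, a $\zeta$-Hölder target and β-mixing data. Write $n=2a_n\mu_n$ and take

$$M\asymp\mu_n^{(d+1)/(2\zeta+2d+2)},\qquad G\gtrsim M^{d/(d+1)}\log M,\qquad L\asymp\log M .$$

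The theorem states that

$$\mathbb E\,\mathcal R(\hat f_n)-\mathcal R(f^*)\lesssim\lambda\mu_n^{-\zeta/(2\zeta+2d+2)}\sqrt{\log(d\mu_n)}+\lambda\mu_n\beta_{a_n}.\tag{2}$$

There is no upper limit on $G$, so the network may have far more parameters than there are observations.

Most of the work behind (2) is in approximation. Its proof follows Yarotsky (2017) and Jiao et al. (2023). One develops rules for combining norm-constrained networks, and then builds networks for squares, for products, and for multiple products that vanish whenever a factor does. These are used to multiply Taylor polynomials by a partition of unity. Recent work keeps this general route (Huang et al., 2026; Li and Yang, 2026; see also Jiao et al., 2026). For data on a manifold, Feng et al. (2023) add an argument based on an atlas and Whitney extension.

Related approximation theorems do not cover the whole range of parameters in (2). That of Jiao et al. (2023, Theorem 3.2) needs the larger width $M^{(2d+\zeta)/(2d+2)}$. Yang and Zhou (2025) obtain a better exponent of $M$ for $\zeta<(d+3)/2$. Maiale (2026) improves the exponent again and allows every $\zeta$, at a larger width. The last two results rest on harmonic analysis.

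This paper makes two contributions.

- We prove (2) for every $\zeta>0$ and the full range of widths, without relying on any earlier result about networks or mixing sequences. The approximating network is the single sum (8), and its error bound uses only Taylor's theorem and the Lipschitz property of the ReLU.
- The same argument proves the versions of (2) for manifolds and for fitted Q-iteration (Feng et al., 2023, Theorems 17, 21 and 23). In all of them, $\mu_n\beta_{a_n}$ improves to $\beta_{a_n}$ and the factor $\log M$ in the width is removed.

### 1.1 Outlines

Section 2 describes the networks and a way to track their norm. Section 3 treats the approximation and statistical errors and states the oracle inequalities. Section 4 turns to reinforcement learning, and Section 5 concludes. Lemmas are proved where they appear, and the remaining proofs are in Appendix A.

### 1.2 Notations

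Put $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$, $\sigma(t)=t\vee0$ and $\chi(t)=(t\vee-1)\wedge1$. The symbols $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ are the usual floor and ceiling. For a matrix $A$, $\|A\|$ is the largest $\ell^1$ norm of a row. Networks are regarded as functions on the cube $[0,1]^d$.

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In conclusions, these may depend on $d$, $\zeta$, the constants in the covering condition (5), and the constants hidden in the hypotheses.

## 2 ReLU neural networks with constrained weights

The class $\mathcal F(G,L,M)$ consists of the real functions $\psi=A_L\psi_L$, where

$$\psi_0(x)=x,\qquad\psi_{l+1}=\sigma(A_l\psi_l+b_l),\quad0\le l<L,$$

each hidden layer has at most $G$ coordinates, and

$$\|A_L\|\prod_{l<L}\big(\|(A_l,b_l)\|\vee1\big)\le M.\tag{3}$$

Feng et al. (2023) normalize their networks to be bounded by one. Accordingly, $\mathcal N$ denotes either of the classes

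$$\{\chi\circ\psi:\psi\in\mathcal F(G,L,M)\}\qquad\text{or}\qquad\{\psi\in\mathcal F(G,L,M):|\psi|\le1\}.$$

All proofs apply to both. The class without normalization is discussed after Theorem 13.

It is easier to build a network one neuron at a time than one layer at a time.

**Definition 1 (Circuits)** *A circuit is a finite list of functions. It starts with $h_0=1,h_1=x_1,\dots,h_d=x_d$ and continues with neurons $h_i=\sigma(\sum_{j<i}a_{ij}h_j)$. Its output is a linear combination $u=\sum_jc_jh_j$. The size is the number of neurons. The depth is the length of the longest chain of neurons in which each feeds the next. The cost $w$ is defined by*

$$w(h_0)=\dots=w(h_d)=1,\qquad w\Big(\sum_jc_jh_j\Big)=\sum_j|c_j|\,w(h_j),\qquad w(\sigma(u))=w(u).$$

We use the same letter for a circuit and its output. By induction, $|u|\le w(u)$ on the cube. The cost is the $\ell^1$ path norm, and the next lemma is a form of the rescaling argument of Neyshabur et al. (2015).

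**Lemma 2** *The output of a circuit of size at most $G-d-1$, depth at most $L$ and cost at most $M$ belongs to $\mathcal F(G,L,M)$.*

**Proof** Discard the neurons of cost zero, which vanish, and let $v=(h_i/w(h_i))_i$. Let $A$ be the square matrix whose rows $0,\dots,d$ are those of the identity and whose other entries are $a_{ij}w(h_j)/w(h_i)$, with $a_{ij}=0$ for $j\ge i$. Then $\|A\|=1$ and $v=\sigma(Av)$ on the cube.

Apply $y\mapsto\sigma(Ay)$ repeatedly to $(1,x,0,\dots,0)$. After $l$ steps, every coordinate of depth at most $l$ agrees with $v$. So $L$ layers of norm at most one compute $v$. The output row $(c_jw(h_j))_j$ has norm $w(u)$. ■

## 3 Error analysis

**Assumption 3** *The loss $\ell:\mathbb R^2\to[0,\infty)$ is continuous, and it is $\lambda$-Lipschitz in its first argument.*

As usual, $\mathcal R(f^*)$ is finite, so that the excess risk is defined. The response may be unbounded, so we center the loss. Put

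$$g_\psi(x,y)=\ell(\psi(x),y)-\ell(0,y),\qquad\Delta_n=\sup_{\psi\in\mathcal N}\frac1n\sum_{i=1}^n\big(\mathbb Eg_\psi(Z)-g_\psi(Z_i)\big).$$

Then $|g_\psi|\le\lambda$ for all $\psi\in\mathcal N$.

**Lemma 4** *The estimator (1) satisfies*

$$\mathbb E\,\mathcal R(\hat f_n)-\mathcal R(f^*)\le\mathbb E\Delta_n+\inf_{\psi\in\mathcal N}\{\mathcal R(\psi)-\mathcal R(f^*)\}.\tag{4}$$

**Proof** For each fixed $\psi\in\mathcal N$,

$$\mathcal R(\hat f_n)-\mathcal R(0)\le\Delta_n+\frac1n\sum_ig_{\hat f_n}(Z_i)\le\Delta_n+\frac1n\sum_ig_\psi(Z_i).$$

The last average has expectation $\mathcal R(\psi)-\mathcal R(0)$. ■

### 3.1 Approximation error

**Definition 5 (Hölder classes)** *Let $\zeta=r+\omega$, with $r\ge0$ an integer and $0<\omega\le1$. The class $\mathcal H^\zeta$ consists of the restrictions to $[0,1]^d$ of functions $f\in C^r(\mathbb R^d)$ such that $|\partial^\alpha f|\le1$ for $|\alpha|\le r$, and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\|x-y\|_\infty^\omega$ for $|\alpha|=r$.*

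We approximate on a set $S\subseteq[0,1]^d$ for which there are $s\ge1$ and $C_S$ such that

$$S\text{ is covered by at most }C_SN^s\text{ cubes of side }1/N,\quad\text{for every integer }N\ge1.\tag{5}$$

Cubes are axis-parallel. The whole cube satisfies (5) with $s=d$ and $C_S=1$.

**Theorem 6** *There is $L_0=L_0(d,\zeta)$ such that, if (5) holds and $L\ge L_0$, every $f\in\mathcal H^\zeta$ satisfies*

$$\inf_{\psi\in\mathcal N}\ \sup_{x\in S}|f(x)-\psi(x)|\lesssim G^{-\zeta/s}\vee M^{-\zeta/(s+1)}.$$

The proof has two ingredients. The first is that a polynomial can be approximated to any order at bounded cost.

**Lemma 7** *For every polynomial $g$ there is $C=C(g,\zeta)$ with the following property. For each integer $N\ge1$, some circuit $u$ of size at most $CN$, depth at most $C$ and cost at most $C$ satisfies $|u-g|\le CN^{-\zeta}$ on the cube.*

**Proof** The functions with this property form a vector space containing $1,x_1,\dots,x_d$. Since $4gh=(g+h)^2-(g-h)^2$, it suffices to show that this space is closed under squaring.

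Let $u$ approximate $g$. Both are bounded uniformly in $N$, so after a fixed affine change we may assume that they take values in $[0,1]$. For $t\in[0,1]$, put

$$T(t)=\operatorname{dist}(Nt,2\mathbb Z)=Nt+2N\sum_{0<j<N}(-1)^j\sigma\big(t-\tfrac jN\big),\qquad I(t)=\frac4N\sum_{\substack{0<j<N\\ j\text{ odd}}}\sigma\big(t-\tfrac jN\big).$$

If $i$ is an integer with $|Nt-2i|\le1$, then $I(t)=4it/N-4i^2/N^2=t^2-(t-2i/N)^2$. Thus

$$t^2=I(t)+N^{-2}T(t)^2,\qquad0\le T(t)\le1.$$

Let $u_0=u$, $u_{i+1}=T(u_i)$ and $k=\lceil\zeta/2\rceil$. Iterating the identity gives

$$v:=\sum_{i=0}^{k-1}N^{-2i}I(u_i)=u^2-N^{-2k}u_k^2 ,$$

so $|v-g^2|\le2|u-g|+N^{-\zeta}$. Passing from $u$ to $v$ adds at most $kN$ to the size and $k$ to the depth. The formulas for $T$ and $I$ give

$$1+w(u_{i+1})\le2N^2\big(1+w(u_i)\big),\qquad w(I(u_i))\le2\big(1+w(u_i)\big).$$

The powers of $N$ therefore cancel in $v$, and $w(v)\le2^{k+1}(1+w(u))$. ■

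The second ingredient replaces the partition of unity. A *face* is a product $F=F_1\times\dots\times F_d$ in which each factor is a point $\{j\}$ or an interval $[j,j+1]$, with $j\in\mathbb Z$. Put

$$\operatorname{sgn}(F)=(-1)^{d-\dim F},\qquad\rho_F(y)=\sum_{i=1}^d\operatorname{dist}(y_i,F_i).$$

**Lemma 8** *If $\phi:[0,\infty)\to\mathbb R$ vanishes on $[1,\infty)$, then for every $y\in\mathbb R^d$,*

$$\sum_F\operatorname{sgn}(F)\,\phi(\rho_F(y))=\phi(0).\tag{6}$$

**Proof** Only finitely many terms are nonzero. Let $d=1$, and choose one interval $[j,j+1]$ containing $y$. Pair every other interval with its endpoint nearest to $y$. This uses each integer exactly once. The members of a pair have opposite signs and the same distance from $y$, so only $\phi(0)$ remains.

For $d>1$, sum first over $F_d$, applying the case $d=1$ to $t\mapsto\phi(t+\sum_{i<d}\operatorname{dist}(y_i,F_i))$. What remains is the sum in dimension $d-1$. ■

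For $|f|\le1$ and $\kappa\ge2$, take $\phi(t)=\sigma(1+f(x)-\kappa t)$ and $y=Nx$ in (6). This gives the exact formula

$$1+f(x)=\sum_F\operatorname{sgn}(F)\,\sigma\big(1+f(x)-\kappa\rho_F(Nx)\big).\tag{7}$$

Each term vanishes outside a set of diameter $O(1/N)$, so in that term we can replace $f$ by a Taylor polynomial. There are $O(N^s)$ terms that matter on $S$, and each costs $O(N)$. Appendix A.1 gives the details.

**Remark 9** *Squaring by sawtooth functions is due to Yarotsky (2017), building on Telgarsky (2015). A version with many teeth appears in Lu et al. (2021). For even $N$, $I$ is the bounded-cost approximant of Jiao et al. (2023). Lemma 7 adds the observation that the cost stays bounded when these constructions are combined.*

*Switching off a polynomial inside a ReLU goes back at least to Petersen and Voigtlaender (2018). Nakada and Imaizumi (2020) join such pieces on sets like (5), by sorting cells into separated families and taking a maximum. Identity (6), which avoids that step, is an inclusion–exclusion formula of Euler type. Bakaev et al. (2025) use related signed sums for exact ReLU representations.*

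### 3.2 Statistical error

**Definition 10 (β-mixing)** *For $a\ge1$, put*

$$\beta_a=\sup_{t\ge1}\mathbb E\sup_B\big|\mathbb P(B\mid Z_1,\dots,Z_t)-\mathbb P(B)\big|,$$

*where $B$ ranges over the events determined by $Z_{t+a},Z_{t+a+1},\dots$. The sequence is β-mixing if $\beta_a\to0$. It is exponentially β-mixing with parameters $\bar\beta,b,\eta>0$ if $\beta_a\le\bar\beta e^{-ba^\eta}$ for all $a$.*

**Theorem 11** *Under Assumption 3, for a strictly stationary sample and every integer $1\le a\le n$,*

$$\mathbb E\Delta_n\le2\lambda M\sqrt{\frac{2(L+1+\log(d+1))}{\lfloor n/a\rfloor}}+2\lambda\beta_a .$$

**Remark 12** *The ideas in this bound are known. The first term comes from the argument of Golowich et al. (2018), which we reproduce. For the second, we split the sample into residue classes, as in Barrera and Gobet (2021), and replace the observations by independent ones one at a time. The coupling lemma of Berbee (1979) would give the same term. Replacing all blocks at once, with the lemma of Yu (1994), is what produces the extra factor $\mu_n$ in (2).*

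### 3.3 Oracle inequalities with over-parameterization

From now on, $2\le\mu_n\le n$ and $a_n=\lceil n/(2\mu_n)\rceil$. This includes the case $n=2a_n\mu_n$ and requires no divisibility.

**Theorem 13 (Oracle inequality)** *Let Assumption 3 hold, let $f^*\in\mathcal H^\zeta$, and let the sample be strictly stationary and β-mixing. If $M\asymp\mu_n^{(d+1)/(2\zeta+2d+2)}$, $G\gtrsim M^{d/(d+1)}$ and $L\asymp\log M$, then*

$$\mathbb E\,\mathcal R(\hat f_n)-\mathcal R(f^*)\lesssim\lambda\mu_n^{-\zeta/(2\zeta+2d+2)}\sqrt{\log(d\mu_n)}+\lambda\beta_{a_n}.$$

*In particular, under exponential β-mixing, the choice $\mu_n=n/(\log n)^\tau$ with $\tau>0$ gives*

$$\mathbb E\,\mathcal R(\hat f_n)-\mathcal R(f^*)\lesssim\lambda\Big(\frac n{(\log n)^\tau}\Big)^{-\zeta/(2\zeta+2d+2)}\sqrt{\log(dn)}+\lambda\bar\beta e^{-b(\log n)^{\eta\tau}/2^\eta}.$$

*If instead $L=L_0$, both bounds hold without the square-root factors.*

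Since $\log M\asymp L\ge1$ and $\mu_n\ge1$, this contains both assertions of Theorem 10 of Feng et al. (2023).

The normalization of $\mathcal N$ is not needed for (2). Members of $\mathcal F(G,L,M)$ are bounded by $M$ on the cube. For this class, the proof of Theorem 11 applies with $\chi$ omitted and $|g_\psi|\le\lambda M$. The mixing term becomes $2\lambda M\beta_{a_n}\lesssim\lambda\mu_n\beta_{a_n}$.

The present proof also avoids two steps of the original that do not hold as written. In Appendix A.1 of that paper, the norm bound contains a factor $(2(d+r))^{k+1}$ that is later dropped, although it grows like a positive power of the grid size. In its Appendix A.2, random signs are attached to individual observations before blocking, which need not preserve the joint law of dependent data. Here the cost in Lemma 7 is bounded, and only independent variables are symmetrized.

### 3.4 Avoiding the curse of dimensionality

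**Assumption 14** *The covariate $X$ lies almost surely in a compact smooth submanifold $\mathcal M\subset[0,1]^d$ of dimension $d^*\ge1$.*

**Theorem 15** *Under Assumption 14, Theorem 13 holds with $d$ replaced by $d^*$ in the conditions on $M$ and $G$ and in both bounds.*

This gives Theorem 17 of Feng et al. (2023), whose width condition includes a further constant determined by $\mathcal M$. The exponents depend only on $d^*$ and $\zeta$. The hidden constants depend on $\mathcal M$ and on $d$, and we have not tried to optimize them.

## 4 Applications in Reinforcement Learning

### 4.1 Markov Decision Process

Consider a state-action space $\mathcal X\times\mathcal A\subseteq[0,1]^d$, a transition kernel $P$, rewards $R(x,a)\in[0,R_{\max}]$ and a discount factor $\gamma\in[0,1)$. Put $V=R_{\max}/(1-\gamma)$. For a policy $\pi$, define

$$P^\pi Q(x,a)=\iint Q(x',a')\,\pi(da'|x')P(dx'|x,a),$$

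$$\mathcal T^*Q(x,a)=\mathbb ER(x,a)+\gamma\int\max_{a'}Q(x',a')\,P(dx'|x,a).$$

The action-value function of $\pi$ solves $Q^\pi=\mathbb ER+\gamma P^\pi Q^\pi$. The optimal one solves $Q^*=\mathcal T^*Q^*$, and $0\le Q^\pi\le Q^*\le V$. As in Feng et al. (2023), greedy policies are taken to exist.

### 4.2 Deep Fitted Q-iteration

Start from $\widehat Q_0\in V\mathcal N$. At step $j=1,\dots,J$, draw a batch of transitions $(X_i,A_i,R_i,X_i')_{i\le n}$, independently of the past. Each batch is strictly stationary, has mixing coefficients $\beta_a$, and has state-action marginal $\mu$. Set

$$\widehat Q_j\in\operatorname*{argmin}_{Q\in V\mathcal N}\sum_{i=1}^n\big(Q(X_i,A_i)-Y_i\big)^2,\qquad Y_i=R_i+\gamma\max_{a'}\widehat Q_{j-1}(X_i',a').$$

The output is the greedy policy $\pi_J$ of $\widehat Q_J$. Write $\varepsilon_j=\widehat Q_j-\mathcal T^*\widehat Q_{j-1}$.

**Definition 16 (Concentration coefficients)** *For a distribution $\nu$ on $\mathcal X\times\mathcal A$, let $c(m)$ be the supremum of $\|d(\nu P^{\pi'_1}\cdots P^{\pi'_m})/d\mu\|_{L^2(\mu)}$ over all policies $\pi'_1,\dots,\pi'_m$. Put $C_{\nu,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)$, which is assumed finite.*

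The next bound is known (Munos and Szepesvári, 2008; Fan et al., 2019). We include a proof for completeness.

**Proposition 17 (Error propagation)**

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}\le\frac{2\gamma}{(1-\gamma)^2}\Big(C_{\nu,\mu}\max_{j\le J}\mathbb E\|\varepsilon_j\|_{L^2(\mu)}+2\gamma^JR_{\max}\Big).$$

**Theorem 18 (Oracle inequality)** *Suppose that $\mathcal T^*\widehat Q_{j-1}\in V\mathcal H^\zeta$ for all $j\le J$. If $M\asymp\mu_n^{(d+1)/(4\zeta+2d+2)}$, $G\gtrsim M^{d/(d+1)}$ and $L\asymp\log M$, then*

$$\mathbb E\|\varepsilon_j\|^2_{L^2(\mu)}\lesssim V^2\Big(\mu_n^{-\zeta/(2\zeta+d+1)}\sqrt{\log(d\mu_n)}+\beta_{a_n}\Big)$$

*and*

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}\lesssim\frac{C_{\nu,\mu}\gamma R_{\max}}{(1-\gamma)^3}\Big(\mu_n^{-\zeta/(4\zeta+2d+2)}(\log(d\mu_n))^{1/4}+\sqrt{\beta_{a_n}}\Big)+\frac{\gamma^{J+1}R_{\max}}{(1-\gamma)^2}.$$

This gives Theorems 21 and 23 of Feng et al. (2023), where the network and Hölder classes are also rescaled to the bound $V$. Their forms for exponential mixing follow by substituting $\mu_n=n/(\log n)^\tau$.

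## 5 Conclusion

The oracle inequality (2) rests on two cancellations. The signed sum over faces collapses to one term, which allows localization without multiplication. The cost of each sawtooth cancels against its coefficient, which keeps the cost of polynomials bounded. We have not tried to improve the exponent in (2). It would be interesting to know whether a multiscale form of (7) gives a better one with an equally short proof.

## Appendix A. Proofs

### A.1 Proof of Theorem 6

Fix an integer $N\ge1$. Call a face $F$ *near* $x$ if $\rho_F(Nx)<1$. An open interval of length 3 meets at most three integers and four intervals $[j,j+1]$. So at most $7^d$ faces are near some point of a given cube of side $1/N$. By (5), the family $\mathcal K$ of faces near some point of $S$ has $O(N^s)$ members.

**Step 1: Local polynomials.** For each $F\in\mathcal K$, choose $z_F\in S$ such that $F$ is near $z_F$. Let $q_F$ be the Taylor polynomial of $f$ of degree $r$ at $z_F$. If $F$ is near $x$, then $\|x-z_F\|_\infty\le3/N$, and Taylor's theorem gives $|f(x)-q_F(x)|\le d^r(3/N)^\zeta$.

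The coefficients of $q_F$ in the monomials $x^\alpha$, $|\alpha|\le r$, are bounded in terms of $d$ and $r$. Apply Lemma 7 once to each monomial, and substitute these shared circuits into all the $q_F$. With $O(N)$ neurons in total and bounded depth, we obtain outputs $p_F$ such that

$$w(p_F)\le C_1,\qquad|p_F(x)-f(x)|\lesssim N^{-\zeta}\quad\text{whenever }F\text{ is near }x\in[0,1]^d,$$

where $C_1$ depends only on $d$ and $\zeta$.

**Step 2: The network.** Put $\kappa=C_1+2$ and

$$u(x)=\sum_{F\in\mathcal K}\operatorname{sgn}(F)\,\sigma\big(1+p_F(x)-\kappa\rho_F(Nx)\big).\tag{8}$$

Let $x\in S$. Since $1+p_F(x)\le\kappa$ and $1+f(x)\le\kappa$, only faces near $x$ contribute to (7) or (8). There are at most $7^d$ of these, and all belong to $\mathcal K$. As $\sigma$ is 1-Lipschitz,

$$|u(x)-1-f(x)|\le\sum_{F\text{ near }x}|p_F(x)-f(x)|\lesssim N^{-\zeta}.$$

The function $\psi=\chi(u-1)=\sigma(u)-\sigma(u-2)-1$ takes values in $[-1,1]$ and is at least as close to $f$ as $u-1$ is.

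**Step 3: Size and cost.** We have $\operatorname{dist}(t,[a,b])=\sigma(a-t)+\sigma(t-b)$ for $a\le b$, and the faces in $\mathcal K$ lie in $[-1,N+1]^d$. Each term of (8) therefore needs $2d+1$ new neurons and has cost $O(N)$. So $\psi$ has size $O(N+N^s)=O(N^s)$, cost $O(N^{s+1})$, and depth at most some $L_0(d,\zeta)$.

Take $N=\lfloor\delta(G^{1/s}\wedge M^{1/(s+1)})\rfloor$ for a sufficiently small constant $\delta>0$. If $N\ge1$, Lemma 2 gives $\psi\in\mathcal N$, and the bound follows. If $N=0$, then $G^{-\zeta/s}\vee M^{-\zeta/(s+1)}\ge\delta^\zeta$, and $\psi=0$ suffices. ■

### A.2 Proof of Theorem 11

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and put $\Lambda=L+1+\log(d+1)$. The next two lemmas are due to Ledoux and Talagrand (1991) and Golowich et al. (2018), respectively.

**Lemma 19** *Let $K\subset\mathbb R^m$ be bounded, let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $\Phi$ be convex and nondecreasing. Then*

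$$\mathbb E\,\Phi\Big(\sup_{t\in K}\sum_i\xi_i\varphi_i(t_i)\Big)\le\mathbb E\,\Phi\Big(\sup_{t\in K}\sum_i\xi_it_i\Big).$$

**Proof** Remove the $\varphi_i$ one at a time. Condition on all signs except $\xi_i$, and let $h(t)$ be the sum of the other terms. Put $A_\pm=\sup_t(h(t)\pm\varphi_i(t_i))$ and $B_\pm=\sup_t(h(t)\pm t_i)$. Then

$$A_+\vee A_-=\sup_t\big(h(t)+|\varphi_i(t_i)|\big)\le B_+\vee B_-,$$

$$A_++A_-=\sup_{t,t'}\big(h(t)+h(t')+|\varphi_i(t_i)-\varphi_i(t_i')|\big)\le B_++B_-.$$

For convex nondecreasing $\Phi$, these two inequalities imply $\Phi(A_+)+\Phi(A_-)\le\Phi(B_+)+\Phi(B_-)$. ■

**Lemma 20** *For any points $x^1,\dots,x^m\in[0,1]^d$,*

$$\mathbb E\sup_{\psi\in\mathcal F(G,L,M)}\sum_{i=1}^m\xi_i\psi(x^i)\le M\sqrt{2m\Lambda}.$$

**Proof** Let $U_0$ be the convex hull of the functions $\pm1,\pm x_1,\dots,\pm x_d$, and let $U_{l+1}$ be the convex hull of $\{\pm\sigma(u):u\in U_l\}$. Each $U_l$ contains $1$. By homogeneity and induction, the coordinates of $\psi_l$ lie in $\prod_{k<l}(\|(A_k,b_k)\|\vee1)\cdot U_l$. So (3) gives $\mathcal F(G,L,M)\subseteq MU_L$.

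Put $D_l=\sup_{u\in U_l}\sum_i\xi_iu(x^i)$, and let $t>0$. The variable $D_{l+1}$ is the larger of the two suprema $\sup_{u\in U_l}\pm\sum_i\xi_i\sigma(u(x^i))$. Hence Lemma 19 gives $\mathbb Ee^{tD_{l+1}}\le2\,\mathbb Ee^{tD_l}$. Also $\mathbb Ee^{tD_0}\le2(d+1)e^{mt^2/2}$, because $\cosh y\le e^{y^2/2}$. By Jensen's inequality, $\mathbb ED_L\le\Lambda/t+mt/2$. Take $t=\sqrt{2\Lambda/m}$. ■

**Proof of Theorem 11** Split the indices $1,\dots,n$ into residue classes modulo $a$. Let $W_1,\dots,W_m$ be the observations of one class in time order, so that $m\ge\lfloor n/a\rfloor$. Let $W_1',\dots,W_m'$ be independent copies of $Z$, independent of the sample. Put

$$\Psi(z_1,\dots,z_m)=\sup_{\psi\in\mathcal N}\Big(m\,\mathbb Eg_\psi(Z)-\sum_{i=1}^mg_\psi(z_i)\Big),\qquad H_j=(W_1,\dots,W_j,W'_{j+1},\dots,W'_m).$$

The vectors $H_j$ and $H_{j-1}$ differ only in coordinate $j$. Since $W_j$ is observed $a$ steps after $W_{j-1}$, Definition 10 bounds the total variation distance between their laws by $\beta_a$. For $j=1$ the laws are equal.

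Let $\Psi_j$ be $\Psi$ with the term $g_\psi(z_j)$ deleted. Then $|\Psi-\Psi_j|\le\lambda$ and $\Psi_j(H_j)=\Psi_j(H_{j-1})$. Hence

$$\mathbb E\Psi(H_j)-\mathbb E\Psi(H_{j-1})=\mathbb E(\Psi-\Psi_j)(H_j)-\mathbb E(\Psi-\Psi_j)(H_{j-1})\le2\lambda\beta_a .$$

The coordinates of $H_0$ are independent, so the usual symmetrization gives

$$\mathbb E\Psi(H_0)\le2\,\mathbb E\sup_{\psi\in\mathcal N}\sum_i\xi_ig_\psi(W_i')\le2\lambda M\sqrt{2m\Lambda}.$$

For the second inequality, condition on $W_i'=(x^i,y^i)$ and note that $\mathcal N\subseteq\chi\circ\mathcal F(G,L,M)$. Apply Lemma 19 with $\varphi_i(t)=(\ell(\chi(t),y^i)-\ell(0,y^i))/\lambda$, and then Lemma 20.

Summing over $j$, we obtain

$$\mathbb E\Psi(W_1,\dots,W_m)\le m\Big(2\lambda M\sqrt{2\Lambda/\lfloor n/a\rfloor}+2\lambda\beta_a\Big).$$

Finally, $n\Delta_n$ is at most the sum of $\Psi$ over the residue classes, whose sizes add up to $n$. ■

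### A.3 Proof of Theorems 13 and 15

For Theorem 13, take $S=[0,1]^d$ and $s=d$. For Theorem 15, take $S=\mathcal M$ and $s=d^*$. By compactness, $\mathcal M$ is a finite union of Lipschitz images of $[0,1]^{d^*}$, so (5) holds.

If $L\asymp\log M$ and $L<L_0$, then $\mu_n$ is bounded, and the trivial bound $2\lambda$ on the excess risk suffices. So let $L\ge L_0$. We have $\mathcal R(\psi)-\mathcal R(f^*)\le\lambda\sup_S|\psi-f^*|$. Also $a_n\le n/\mu_n$, so $\lfloor n/a_n\rfloor\ge\mu_n/2$. Since $G\gtrsim M^{s/(s+1)}$, Lemma 4 and Theorems 6 and 11 give

$$\mathbb E\,\mathcal R(\hat f_n)-\mathcal R(f^*)\lesssim\lambda\Big(M^{-\zeta/(s+1)}+M\sqrt{L/\mu_n}+\beta_{a_n}\Big).$$

For $M\asymp\mu_n^{(s+1)/(2\zeta+2s+2)}$, both $M^{-\zeta/(s+1)}$ and $M/\sqrt{\mu_n}$ have order $\mu_n^{-\zeta/(2\zeta+2s+2)}$. The factor $\sqrt L$ is $O(\sqrt{\log\mu_n})$ if $L\asymp\log M$, and is constant if $L=L_0$. This proves the first bound. The second follows because $\mu_n=n/(\log n)^\tau$ gives $a_n\ge(\log n)^\tau/2$. ■

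### A.4 Proof of Proposition 17

Put $e_j=|Q^*-\widehat Q_j|$, so that $e_0\le2V$. At each state, let $\pi_j'$ be greedy for whichever of $Q^*$ and $\widehat Q_{j-1}$ has the larger maximum there. Then

$$e_j\le|\varepsilon_j|+|\mathcal T^*Q^*-\mathcal T^*\widehat Q_{j-1}|\le|\varepsilon_j|+\gamma P^{\pi'_j}e_{j-1}.\tag{9}$$

Let $\pi^*$ be greedy for $Q^*$, and put $D=Q^*-Q^{\pi_J}\ge0$. Since $P^{\pi^*}\widehat Q_J\le P^{\pi_J}\widehat Q_J$,

$$D=\gamma(P^{\pi^*}-P^{\pi_J})Q^*+\gamma P^{\pi_J}D\le\gamma(P^{\pi^*}+P^{\pi_J})e_J+\gamma P^{\pi_J}D.$$

Iterating gives $D\le\sum_{i\ge1}\gamma^i(P^{\pi_J})^{i-1}(P^{\pi^*}+P^{\pi_J})e_J$.

Now expand $e_J$ by (9). The terms containing $e_0$ total at most $4\gamma^{J+1}V/(1-\gamma)$. Each pair $(i,j)$ contributes two further terms, each equal to $\gamma^m$ times a product of $m=i+J-j$ transition operators applied to $|\varepsilon_j|$. By Cauchy–Schwarz, such a term has $\nu$-integral at most $\gamma^mc(m)\|\varepsilon_j\|_{L^2(\mu)}$. At most $m$ pairs give the same $m$. Taking expectations and summing over $m$ proves the claim. ■

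### A.5 Proof of Theorem 18

Condition on $\widehat Q_{j-1}$. Step $j$ is then the problem (1), with covariates $(X_i,A_i)$, responses $Y_i/V\in[-1,1]$ and the 4-Lipschitz loss $\ell(t,y)=(\chi(t)-\chi(y))^2$. Each observation is a fixed function of one transition, so the sample is stationary with mixing coefficients at most $\beta_a$.

The regression function is $f^*=\mathcal T^*\widehat Q_{j-1}/V\in\mathcal H^\zeta$, and $\mathcal R(\psi)-\mathcal R(f^*)=\|\psi-f^*\|^2_{L^2(\mu)}$ for $\psi\in\mathcal N$. If $L<L_0$, then $\mu_n$ is bounded and $|\varepsilon_j|\le2V$ suffices. Otherwise, Lemma 4 and Theorems 6 and 11 give

$$\mathbb E\|\varepsilon_j\|_{L^2(\mu)}^2\lesssim V^2\Big(M^{-2\zeta/(d+1)}+M\sqrt{L/\mu_n}+\beta_{a_n}\Big).$$

Substituting $M$ and $L$ proves the first bound. The second follows from Proposition 17 and $\mathbb E\|\varepsilon_j\|_{L^2(\mu)}\le(\mathbb E\|\varepsilon_j\|_{L^2(\mu)}^2)^{1/2}$. ■

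## References

Egor Bakaev, Florestan Brunck, Christoph Hertrich, Jack Stade, and Amir Yehudayoff. Better neural network expressivity: Subdividing the simplex. *arXiv:2505.14338*, 2025.

David Barrera and Emmanuel Gobet. Generalization bounds for nonparametric regression with β-mixing samples. *arXiv:2108.00997*, 2021.

Henry C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam, 1979.

Jianqing Fan, Zhaoran Wang, Yuchen Xie, and Zhuoran Yang. A theoretical analysis of deep Q-learning. *arXiv:1901.00137*, 2019.

Xingdong Feng, Yuling Jiao, Lican Kang, Baqun Zhang, and Fan Zhou. Over-parameterized deep nonparametric regression for dependent data with its applications to reinforcement learning. *Journal of Machine Learning Research*, 24(383), 2023.

Noah Golowich, Alexander Rakhlin, and Ohad Shamir. Size-independent sample complexity of neural networks. In *Conference on Learning Theory*, pages 297–299, 2018.

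Shuo Huang, Lorenzo Fiorito, Lorenzo Rosasco, and Tomaso Poggio. Learning sparse compositional functions with norm-constrained neural networks. *arXiv:2605.25608*, 2026.

Yuling Jiao, Yang Wang, and Yunfei Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Applied and Computational Harmonic Analysis*, 65:249–278, 2023.

Yuling Jiao, Peiying Wu, Jerry Zhijian Yang, and Pingwen Zhang. Error analysis of deep learning. *arXiv:2611.23321*, 2026.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Xianjun Li and Yunfei Yang. Error bounds in Sobolev norms for approximations with norm constrained ReLU neural networks. *arXiv:2609.19937*, 2026.

Jianfeng Lu, Zuowei Shen, Haizhao Yang, and Shijun Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53(5):5465–5506, 2021.

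Francesco Paolo Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. *arXiv:2612.20642*, 2026.

Rémi Munos and Csaba Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

Ryumei Nakada and Masaaki Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21(174), 2020.

Behnam Neyshabur, Ryota Tomioka, and Nathan Srebro. Norm-based capacity control in neural networks. In *Conference on Learning Theory*, pages 1376–1401, 2015.

Philipp Petersen and Felix Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108:296–330, 2018.

Matus Telgarsky. Representation benefits of deep feedforward networks. *arXiv:1509.08101*, 2015.

Yunfei Yang and Ding-Xuan Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 62:329–360, 2025.

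Dmitry Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

Bin Yu. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22(1):94–116, 1994.
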